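# A short proof of sequential quantum mixing for slowly evolving Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of preparing, one after another, the coherent encodings of the stationary distributions of a sequence of ergodic, time-reversible Markov chains on $N$ states. Suppose that the first encoding is available, that consecutive encodings have constant fidelity, and that lower bounds on the spectral gaps are known. Dunjko and Briegel showed that each later encoding can then be approximated with $\tilde O(N^{1/4}/\sqrt\delta)$ quantum walk steps in expectation, without quantum memory between time-steps. Here $\delta$ is the smaller of the current and the previous gap bound. The existing proofs choose between two preparation routines, maintain a pool of samples, and bound the probability that the pool fails. We give a short, self-contained proof that needs none of these steps. We store one sample $x$ and start from the sum of $|x\rangle$ and the uniform superposition. The exponent $1/4$ then comes from one use of the inequality of arithmetic and geometric means. The resulting protocol halts with probability one, and its accuracy guarantee holds whichever sample was stored.

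## I. INTRODUCTION

A time-reversible Markov chain with spectral gap $\delta$ needs on the order of $1/\delta$ steps to mix, up to logarithmic factors. With Szegedy's quantum walk, the coherent encoding $|\pi\rangle=\sum_x\sqrt{\pi_x}\,|x\rangle$ of its stationary distribution can be recognized in only $\tilde O(1/\sqrt\delta)$ steps [3, 4]. Preparing this state is harder, because one also needs an initial state that overlaps with it [5]. On $N$ states, starting from the uniform superposition $|u\rangle$ can cost an extra factor of $\sqrt N$.

Dunjko and Briegel [1] reduced this factor to $N^{1/4}$ for *slowly evolving* sequences of chains, in which consecutive encodings have constant fidelity. They assume that the first encoding is easy to prepare and that gap bounds are known. An output is required at every time-step, and the sequence may be infinite.

In this work we give a simpler proof of their theorem, under the same assumptions. It rests on one observation. If $x$ is sampled from $\pi$, then the vector

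$$|s_x\rangle=\tfrac12\big(|x\rangle+|u\rangle\big)\tag{1}$$

has an overlap with $|\pi\rangle$ whose inverse square is at most $\sqrt N$ on average, whatever the shape of $\pi$. A time-step therefore needs only one circuit. It prepares $|s_x\rangle$, projects approximately onto the previous stationary state and then onto the current one, and is amplitude amplified as a whole. An unlucky sample can slow this procedure down but cannot spoil its output, so no error or failure has to be tracked along the sequence.

Section II compares the argument with earlier ones, and Section III sets up two standard tools. Section IV contains the protocol and the proof of the theorem, and Section V is a brief discussion. The Appendix proves the two tools from scratch, so that the proof depends on no cited result.

## II. RELATED WORK

Slowly evolving sequences also appear in quantum simulated annealing [6, 7]; see [8] for a recent version. There, one quantum state is carried along the sequence and only the last state is output. In the sequential setting every state is handed over, and the next one has to be rebuilt.

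The main result of [1] (Sec. IV and the Appendix there) achieves this at expected cost $\tilde O(c^3N^{1/4}/\sqrt{\delta})$ per time-step. It stores $c$ samples, has precision $4^{-c}$, and fails with probability $O(2^{-c})$. The proof divides distributions into those close to uniform and those far from it. The former are prepared from $|u\rangle$. For the latter, two lemmas, based on an extremal argument, show that one of the stored samples is probably heavy enough to start from. Further arguments handle misidentified cases, imperfect reflections, imperfect samples, and recovery after a failure.

The simplest earlier proof that we know, and the work closest to ours, is the later version by Orsucci, Briegel and Dunjko [2]. With $f(\pi)=\sum_x\sqrt{\pi_x}$, they observe that starting from $|u\rangle$ takes about $\sqrt N/f(\pi)$ reflections, while starting from a sample takes about $f(\pi)$ on average. The smaller of these is at most $N^{1/4}$. Our Lemma 3 builds on this observation. Their protocol still has two preparation routines, which it alternates while doubling guesses for the two costs. It applies Markov's inequality to a pool of $c$ samples, moves to the next chain by a separate amplification, and needs an analysis of approximation errors and failures. In our proof, Eq. (1) replaces the two routines and the guessing, one sample replaces the pool, and one amplification performs the whole step.

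The other ingredients are known. Preparing $|\pi\rangle$ by running a search backwards appears in [5], and rebuilding a state from a remnant with the help of a verifier appears in [9]. Lemma 1 is the accepting branch of repeated phase detection [4, 7], written as a linear combination of unitaries [10]. Amplifying a filtered state, which avoids accumulating errors from approximate reflections, is standard in ground state preparation [11–13]. Lemma 2 is a variant of amplitude amplification with a random number of iterations [14, 15].

## III. PRELIMINARIES

Let $P$ be the left-stochastic matrix of an ergodic Markov chain on the states $0,\dots,N-1$, with stationary distribution $\pi$. We assume time-reversibility, $P_{yx}\pi_x=P_{xy}\pi_y$. A *gap bound* is a number $\delta\in(0,1]$ such that every eigenvalue of $P$, apart from the simple eigenvalue $1$, has modulus at most $1-\delta$. As in [1, 2], we assume a circuit that prepares $|u\rangle=N^{-1/2}\sum_x|x\rangle$. Distances between states are trace distances, and distances between distributions are total variation distances. Measurement does not increase distance.

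### A. The Szegedy walk operator

The chain is accessed through a unitary $U_P$ with

$$U_P|x\rangle|0\rangle=|x\rangle\sum_y\sqrt{P_{yx}}\,|y\rangle=:T|x\rangle .$$

Let $S$ swap the two registers, and let $R=2TT^\dagger-I=U_P\big(I\otimes(2|0\rangle\langle0|-I)\big)U_P^\dagger$. The walk operator is $W=(SRS)R$. We measure *cost* by the number of calls to $U_P$ and $U_P^\dagger$. A controlled application of $W$ costs four calls. The two-register encoding $T|\pi\rangle$ used in [1] is one call away from $|\pi\rangle$.

### B. Approximate projection onto $|\pi\rangle$

We say that a unitary circuit $C$, acting on the system and on ancillas, *implements* the operator $G=(I\otimes\langle0|)\,C\,(I\otimes|0\rangle)$. Note that $\|G\|\le1$. Running circuits in succession, on separate ancillas, implements the product of their operators. If $M$ is a power of two, we can also implement the average of $M$ operators. To do so, apply Hadamard gates to a control register, run the $j$-th circuit when the control equals $j$, and apply Hadamard gates again.

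**Lemma 1.** *For every integer $k\ge1$, there is a circuit of cost $O(k/\sqrt\delta)$, built from $U_P$ and the gap bound $\delta$, that implements an operator $G$ with $\big\|G-|\pi\rangle\langle\pi|\big\|\le2^{-k}$.*

### C. Amplitude amplification

Let $A$ be a unitary circuit, and let $|v\rangle=(I\otimes\langle0|)A|0\rangle|0\rangle$ be the unnormalized part of its output in which all ancillas are zero. The Grover iterate of $A$ is

$$Q=A\,\big(2|0,0\rangle\langle0,0|-I\big)\,A^\dagger\,\big(I-2I\otimes|0\rangle\langle0|\big).$$

For a real number $L\ge1$, put $r=(L-1)/(L+1)$. The subroutine $\mathit{Amplify}(A,L)$ repeats the following trial until it succeeds. Draw $j\ge0$ with probability $(1-r)r^j$, prepare $Q^jA|0\rangle|0\rangle$, and measure the ancillas. If they are all zero, return the system register.

**Lemma 2.** *If $|v\rangle\neq0$, then $\mathit{Amplify}(A,L)$ halts with probability one and returns exactly $|v\rangle/\|v\|$. On average it applies $A$ and $A^\dagger$ at most $2L+1/(L\|v\|^2)$ times in total.*

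Both lemmas are proved in the Appendix, each by summing a geometric series.

## IV. THE PROTOCOL

Let $P_1,P_2,\dots$ be ergodic, time-reversible chains on the same $N$ states, with stationary distributions $\pi(1),\pi(2),\dots$. Fix a precision $0<\epsilon\le1/(4\sqrt N)$. The upper limit on $\epsilon$ is harmless, since the cost will depend on $\epsilon$ only through $\log(N/\epsilon)$. Following [1], we make three assumptions.

1. At time-step $t\ge2$ we have access to $U_{P_t}$, $U_{P_{t-1}}$ and their inverses, and we know gap bounds $\delta_t$ and $\delta_{t-1}$.
2. For a known $\eta>0$ and all $t\ge2$, we have $|\langle\pi(t)|\pi(t-1)\rangle|^2\ge\eta$.
3. We are given a procedure that prepares $|\pi(1)\rangle$ to within distance $\epsilon$.

The next lemma is the source of the exponent $1/4$.

**Lemma 3.** *Let $\pi$ be any distribution on $N$ states, and put $h(x)=\langle\pi|s_x\rangle^{-2}$, with $|s_x\rangle$ as in Eq. (1). Then*

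$$\max_x h(x)\le4N\qquad\text{and}\qquad\sum_x\pi_x\,h(x)\le\sqrt N .$$

*Proof.* Let $a=\langle\pi|u\rangle=N^{-1/2}\sum_y\sqrt{\pi_y}$, so that $\langle\pi|s_x\rangle=(\sqrt{\pi_x}+a)/2$. The first claim holds because $a\ge N^{-1/2}$. By the inequality of arithmetic and geometric means, $\langle\pi|s_x\rangle^2\ge a\sqrt{\pi_x}$. Hence $\sum_x\pi_xh(x)\le\sum_x\sqrt{\pi_x}/a=\sqrt N$. ∎

Set

$$L=\frac{2N^{1/4}}{\sqrt\eta},\qquad k=\left\lceil\log_2\frac{4\sqrt N}{\epsilon\sqrt\eta}\right\rceil ,$$

and let $G_t$ be the operator of Lemma 1 for the chain $P_t$. At time-step $t$, let $A_x$ be the following circuit. It first implements the average of two unitaries that send $|0\rangle$ to $|x\rangle$ and to $|u\rangle$. It then implements $G_{t-1}$, and finally $G_t$. The part of its output with all ancillas zero is

$$|v_x\rangle=G_t\,G_{t-1}\,|s_x\rangle .$$

**The protocol**

1. At $t=1$, prepare $|\pi(1)\rangle$ twice. Output one copy. Measure the other and store the outcome $x$, which we call the *seed*.
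2. At $t\ge2$, run $\mathit{Amplify}(A_x,L)$ twice. Output one of the two states. Measure the other and store the outcome as the new seed.

If a classical sample is wanted, the output is measured as well.

### A. Protocol analysis

**Theorem.** *Under assumptions 1–3, every time-step $t\ge2$ halts with probability one. Whatever happened earlier, it outputs a state within distance $\epsilon$ of $|\pi(t)\rangle$. Its expected cost, averaged over the seed and the randomness of the step, is $O(B_t)$, where*

$$B_t=\frac{N^{1/4}}{\sqrt{\eta\,\min\{\delta_{t-1},\delta_t\}}}\;\log\frac{N}{\eta\epsilon}.$$

*Each further copy has the same accuracy and the same expected cost bound. Any $n$ outputs are jointly within distance $n\epsilon$ of the product of their target states. The only data passed between time-steps, besides access to the previous chain, is one seed.*

*Proof.* Let $h$ be the function of Lemma 3 for $\pi(t-1)$.

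*Accuracy.* Fix any seed $x$. Exact projectors in place of $G_t$ and $G_{t-1}$ would turn $|v_x\rangle$ into $\alpha|\pi(t)\rangle$, where

$$\alpha=\langle\pi(t)|\pi(t-1)\rangle\,\langle\pi(t-1)|s_x\rangle\ \ge\ \sqrt{\frac{\eta}{h(x)}}\ \ge\ \frac{\sqrt\eta}{2\sqrt N}.$$

The operators involved and the vector $|s_x\rangle$ all have norm at most one. Lemma 1 and the choice of $k$ therefore give

$$\big\||v_x\rangle-\alpha|\pi(t)\rangle\big\|\le2\cdot2^{-k}\le\epsilon\alpha .\tag{2}$$

In particular $\|v_x\|\ge\alpha/2>0$. By Lemma 2, each run halts with probability one and returns $|v_x\rangle/\|v_x\|$. The trace distance from this state to $|\pi(t)\rangle$ equals the Euclidean distance from $|\pi(t)\rangle$ to the line through $|v_x\rangle$. By Eq. (2), this is at most $\epsilon$.

Since $x$ was arbitrary, the new seed has a distribution within $\epsilon$ of $\pi(t)$, conditioned on everything that precedes its measurement. For $t=1$ the same holds by assumption 3. Moreover, once all seeds are fixed, the outputs form a product of states, each within $\epsilon$ of its target. The joint bound $n\epsilon$ follows by the triangle inequality and by averaging over the seeds.

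*Cost.* We have $\|v_x\|^{-2}\le4h(x)/\eta=L^2h(x)/\sqrt N$. By Lemma 2, a run from the seed $x$ applies $A_x$ and $A_x^\dagger$ on average at most

$$b(x)=L\Big(2+\frac{h(x)}{\sqrt N}\Big)$$

times. The seed has a distribution within $\epsilon$ of $\pi(t-1)$, so Lemma 3 gives

$$\mathbb E\,h(x)\le\sqrt N+4N\epsilon\le2\sqrt N,\qquad\text{and hence}\qquad\mathbb E\,b(x)\le4L .\tag{3}$$

By Lemma 1, each application costs $O\big(k/\sqrt{\min\{\delta_{t-1},\delta_t\}}\big)$. A run therefore has expected cost $O(B_t)$. ∎

This contains the main result of [1]. Take $\eta$ constant and $\epsilon=\min\{4^{-c},1/(4\sqrt N)\}$. The expected cost is then $\tilde O\big(cN^{1/4}/\sqrt{\min\{\delta_{t-1},\delta_t\}}\big)$, with no failure event. If neighboring gap bounds differ by at most a constant factor, as assumed there, the minimum can be replaced by $\delta_t$.

One may also want the cost to be bounded with high probability. This is the only purpose for which we use several seeds.

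**Corollary.** *Under assumptions 1–3, let $c\ge1$ be an integer. There is a variant of the protocol that stores $c$ seeds and has the same output guarantees. At each $t\ge2$ its cost is $O(c^2B_t)$, both in expectation and except with probability $2^{-c}$.*

*Proof.* Each time-step now prepares $c+1$ states, outputs one, and measures the rest to obtain new seeds. To prepare a state at $t\ge2$, try the stored seeds $x_1,\dots,x_c$ in turn, abandoning any run that would exceed $16L$ applications. If all $c$ runs are abandoned, make an unrestricted run from $x_1$, which adds at most $4L$ applications on average. The accuracy argument is unchanged.

Given the seeds, Markov's inequality shows that all $c$ runs are abandoned with probability at most $\prod_i b(x_i)/(16L)$. Eq. (3) holds for each seed conditioned on the earlier ones, so this product has expectation at most $4^{-c}$. Thus, except with probability $(c+1)4^{-c}\le2^{-c}$, the step uses at most $16Lc(c+1)$ applications. ∎

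## V. DISCUSSION

We have reproved the $N^{1/4}$ bound for sequential mixing with one initial vector, one stored sample and one repeated trial. Two features keep the proof short. The vector $|s_x\rangle$ serves for distributions of every shape, so there are no cases to distinguish. Also, the approximate projectors sit inside the circuit being amplified, so the amplification is exact and their error enters only once, in Eq. (2).

The same circuit gives the distribution-dependent expected cost found in [2]. Put $C(\pi)=\min\{f(\pi),\sqrt N/f(\pi)\}$. Since $\langle\pi|s_x\rangle\ge\frac12\max\{\sqrt{\pi_x},a\}$, we have $\sum_x\pi_x\sqrt{h(x)}\le2C(\pi)$. The imperfect seed distribution adds at most $2\epsilon\sqrt N\le1/2$ to this average. Theorem 3 of [15] gives a different rule for choosing $j$ in successive trials, which succeeds after $O(1/\|v\|)$ applications on average without knowledge of $\|v\|$. With that rule, $C(\pi(t-1))$ replaces $N^{1/4}$ in our Theorem.

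We have not improved the exponent $1/4$. It is shown in [2] to be optimal for algorithms that use the chain only to reflect about $|\pi\rangle$. Like [1, 2], we also need the gap bounds to be known in advance.

## VI. APPENDIX

Here we restate and prove the two tools of Section III.

**Lemma 1.** *For every integer $k\ge1$, there is a circuit of cost $O(k/\sqrt\delta)$, built from $U_P$ and the gap bound $\delta$, that implements an operator $G$ with $\big\|G-|\pi\rangle\langle\pi|\big\|\le2^{-k}$.*

*Proof.* We first recall Szegedy's spectral calculation [3]. The real symmetric matrix $D=T^\dagger ST$ has entries $\sqrt{P_{xy}P_{yx}}$. By reversibility, $D=\operatorname{diag}(\pi)^{-1/2}\,P\,\operatorname{diag}(\pi)^{1/2}$. So $D$ has the same spectrum as $P$, and $D|\pi\rangle=|\pi\rangle$.

Let $|e\rangle$ be a real unit eigenvector of $D$ with eigenvalue $\cos\theta$, where $\sin\theta\ge0$. The unit vectors $T|e\rangle$ and $ST|e\rangle$ make the angle $\theta$, and $T^\dagger$ sends both to multiples of $|e\rangle$. On their span, $R$ is therefore the reflection about the first vector, and $SRS$ is the reflection about the second. Thus $W$ rotates this span by $2\theta$, and

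$$T^\dagger W^jT|e\rangle=\cos(2j\theta)\,|e\rangle .$$

For $\theta=0$ the two vectors coincide and are fixed by $W$, so the formula still holds.

Let $M$ be the least power of two with $M\ge2/\sqrt\delta$. The circuit $U_P^\dagger W^jU_P$ implements $T^\dagger W^jT$. By averaging, we can implement

$$K=\frac1M\sum_{j=0}^{M-1}T^\dagger W^jT$$

with $M-1$ controlled applications of $W$, at cost $O(1/\sqrt\delta)$. The operator $K$ is diagonal in an orthonormal eigenbasis of $D$, and it fixes $|\pi\rangle$. For every other vector of this basis we have $|\cos\theta|\le1-\delta$, so $\sin\theta\ge\sqrt\delta$. The corresponding eigenvalue of $K$ has modulus at most

$$\frac1M\Big|\sum_{j=0}^{M-1}e^{2ij\theta}\Big|\le\frac1{M\sin\theta}\le\frac12 .$$

Take $G=K^k$. ∎

**Lemma 2.** *If $|v\rangle\neq0$, then $\mathit{Amplify}(A,L)$ halts with probability one and returns exactly $|v\rangle/\|v\|$. On average it applies $A$ and $A^\dagger$ at most $2L+1/(L\|v\|^2)$ times in total.*

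*Proof.* Put $p=\|v\|^2$ and $\phi=\arcsin\|v\|$. Write $A|0\rangle|0\rangle=\sin\phi\,|g\rangle+\cos\phi\,|g^\perp\rangle$, where $|g\rangle=|v\rangle|0\rangle/\|v\|$ and $|g^\perp\rangle$ has no component with all ancillas zero. (If $p=1$, the second term is absent.) On the span of these vectors, $Q$ reflects about $|g^\perp\rangle$ and then about $A|0\rangle|0\rangle$. Hence

$$Q^jA|0\rangle|0\rangle=\sin\big((2j+1)\phi\big)|g\rangle+\cos\big((2j+1)\phi\big)|g^\perp\rangle ,$$

and a successful trial returns exactly $|v\rangle/\|v\|$.

A trial uses $2j+1$ applications, and the mean of $2j+1$ is $(1+r)/(1-r)=L$. Its success probability $w$ satisfies

$$1-2w=(1-r)\sum_{j\ge0}r^j\cos\big((4j+2)\phi\big)=\operatorname{Re}\frac{1}{\cos2\phi-iL\sin2\phi}=\frac{1-2p}{(1-2p)^2+4L^2p(1-p)} .$$

The last expression is at most $1/(1+2L^2p)$. For $p\ge1/2$ this holds because the expression is not positive. For $p<1/2$, its reciprocal is at least $1-2p+4L^2p\ge1+2L^2p$. Rearranging gives

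$$w\ge\frac{L^2p}{1+2L^2p}>0 .$$

The trials are independent, so the subroutine halts with probability one. The expected total number of applications is $L\sum_{i\ge0}(1-w)^i=L/w\le2L+1/(Lp)$. ∎

## References

[1] Dunjko, V. and Briegel, H. J. Sequential quantum mixing for slowly evolving sequences of Markov chains. arXiv:1503.01334, early version (2015).

[2] Orsucci, D., Briegel, H. J. and Dunjko, V. Faster quantum mixing for slowly evolving sequences of Markov chains. *Quantum* **2**, 105 (2018).

[3] Szegedy, M. Quantum speed-up of Markov chain based algorithms. In *Proc. 45th IEEE Symposium on Foundations of Computer Science*, 32–41 (2004).

[4] Magniez, F., Nayak, A., Roland, J. and Santha, M. Search via quantum walk. *SIAM J. Comput.* **40**, 142–164 (2011).

[5] Richter, P. C. Quantum speedup of classical mixing processes. *Phys. Rev. A* **76**, 042306 (2007).

[6] Somma, R. D., Boixo, S., Barnum, H. and Knill, E. Quantum simulations of classical annealing processes. *Phys. Rev. Lett.* **101**, 130504 (2008).

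[7] Wocjan, P. and Abeyesinghe, A. Speedup via quantum sampling. *Phys. Rev. A* **78**, 042336 (2008).

[8] Zhao, N. Ancilla-efficient QSAMPLE preparation for reversible Markov chains. arXiv:2605.23442 (2026).

[9] Farhi, E., Gosset, D., Hassidim, A., Lutomirski, A., Nagaj, D. and Shor, P. Quantum state restoration and single-copy tomography. arXiv:0912.3823 (2009).

[10] Childs, A. M. and Wiebe, N. Hamiltonian simulation using linear combinations of unitary operations. *Quantum Inf. Comput.* **12**, 901–924 (2012).

[11] Poulin, D. and Wocjan, P. Preparing ground states of quantum many-body systems on a quantum computer. *Phys. Rev. Lett.* **102**, 130503 (2009).

[12] Ge, Y., Tura, J. and Cirac, J. I. Faster ground state preparation and high-precision ground energy estimation with fewer qubits. *J. Math. Phys.* **60**, 022202 (2019).

[13] Lin, L. and Tong, Y. Near-optimal ground state preparation. *Quantum* **4**, 372 (2020).

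[14] Boyer, M., Brassard, G., Høyer, P. and Tapp, A. Tight bounds on quantum searching. *Fortschr. Phys.* **46**, 493–505 (1998).

[15] Brassard, G., Høyer, P., Mosca, M. and Tapp, A. Quantum amplitude amplification and estimation. *Contemp. Math.* **305**, 53–74 (2002).
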